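# Finite-Sample Convergence of the Online Parallel Algorithm for Recursive Estimation of High-Dimensional Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the online parallel algorithm of Yang, Zhang, Pesavento and Palomar, which estimates an $s$-sparse signal of dimension $K$ by one closed-form soft-thresholding step per time instance. The algorithm is known to be strongly consistent for fixed $K$. For sub-Gaussian data we strengthen this result in three respects: i) the guarantee starts after $O(s\log K)$ instances, when the sample covariance may still be singular, and holds at all later times simultaneously; ii) the distance to the exact LASSO solution is smaller than the statistical error bound by a factor $O(\log t/\sqrt t)$; and iii) a closed-form recursion for the regularization gain yields the minimax order of error without knowledge of the sparsity, noise level, signal strength or condition number. We also show that no gain sequence fixed in advance works for all signal strengths.

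## I. Introduction

In sensor networks and cognitive radio, a long sparse vector must often be estimated from linear measurements that arrive over time. The LASSO recovers an $s$-sparse vector of dimension $K$ from about $s\log K$ measurements [1], but solving it anew at every instance is too expensive for real-time use.

Angelosante, Bazerque and Giannakis [2] therefore updated a single element per instance. Yang, Zhang, Pesavento and Palomar [3] updated all elements in parallel with a closed-form stepsize; the batch version of this step appears in [4]. The main theorem of [3] states that the estimate converges almost surely. It gives no rate, and its proof needs a positive definite sample covariance, hence at least $K$ measurements. The regime in which sparsity is most useful is thus not covered.

Later work reached this regime with other algorithms. The online linearized LASSO [5] solves an $\ell_1$-regularized problem in every round, and its guarantee uses an initial batch of order $s^2\log K$. Stochastic gradient methods [6], [7] need little memory, but their tuning depends on parameters of the problem. The closest result is that of Yang and Sun [8], whose online hard-thresholding algorithm has closed-form updates and a mean-square error of optimal order. Its inputs include a sparsity level above $\kappa^2s$, with $\kappa$ the sparse condition number, and a stepsize below the inverse smoothness constant. They also identify two obstacles for $\ell_1$ methods with few steps per sample: inexact iterates leave the cone on which restricted strong convexity holds, and the gain must be retuned over time.

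We show that both obstacles can be overcome within the algorithm of [3]. The contributions are the following:

1) We prove an error bound that holds uniformly in time from $O(s\log K)$ instances onward. It covers the unmodified algorithm with gain $\alpha/\sqrt t$ for sufficiently large $\alpha$.

2) We prove that one step per instance tracks the exact LASSO solution at rate $1/t$, up to logarithmic factors and with no polynomial dependence on $K$. To our knowledge, this was not known for any online method with one thresholding step per sample when $t\ll K$.

3) We give a self-tuned gain that attains the minimax order. It needs no initial batch, stepsize, sparsity level or noise level.

Several ingredients come from batch estimation. Linear convergence under restricted curvature is due to [9]. Decreasing the gain gradually, and counting large gradient entries to control sparsity, are ideas from [10]. Scaling the gain by the residual comes from [11], [12]; it was combined with a decreasing threshold in [13] and used online in [14]. That the gain need not depend on the confidence level was shown in [15]. The new elements are a dimension-free lower bound on the stepsize of [3] at iterates that need not be sparse, the gain rule, and a tracking recursion that is stable under jumps of the gain.

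Section II describes the model, and Section III states the algorithm and the main theorem. Section IV treats implementation and two complementary results, and Section V concludes. The main proof is in the Appendix.

*Notation:* $\|\mathbf w\|_{\mathbf M}^2=\mathbf w^T\mathbf M\mathbf w$ and $[x]^+=\max(x,0)$. The soft-thresholding operator is $\mathcal S_\mu(x)=\operatorname{sign}(x)[|x|-\mu]^+$. The vector $\mathbf w_{\mathcal A}$ is $\mathbf w$ restricted to the index set $\mathcal A$. The sub-Gaussian norm of a random vector is the largest $\psi_2$-norm of its projections on unit vectors.

## II. System Model and Problem Formulation

At each instance $t=1,2,\ldots$ we observe the regressors $\mathbf g_n^{(t)}\in\mathbb R^K$ and the measurements
$$y_n^{(t)}=(\mathbf g_n^{(t)})^T\mathbf x^\star+v_n^{(t)},\qquad n=1,\ldots,N.$$
Define
$$l^{(t)}(\mathbf x)=\frac1{2N}\sum_{n=1}^N\big(y_n^{(t)}-(\mathbf g_n^{(t)})^T\mathbf x\big)^2,\qquad f^{(t)}=\frac1t\sum_{\tau=1}^tl^{(\tau)},\qquad L^{(t)}=f^{(t)}+\mu^{(t)}\|\cdot\|_1,$$
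with gain $\mu^{(t)}>0$. Up to scaling and an additive constant, $L^{(t)}$ is the objective of [3]. We have $\nabla f^{(t)}(\mathbf x)=\mathbf G^{(t)}\mathbf x-\mathbf b^{(t)}$, where $\mathbf G^{(t)}$ and $\mathbf b^{(t)}$ are the averages of $\mathbf g\mathbf g^T$ and $y\mathbf g$ over the first $Nt$ measurements.

Let $\mathbf x^{(t)}_{\rm lasso}$ be the minimizer of $L^{(t)}$ of least Euclidean norm. The optimality gap and the root-mean-square residual are
$$\Gamma_t(\mathbf x)=L^{(t)}(\mathbf x)-L^{(t)}(\mathbf x_{\rm lasso}^{(t)}),\qquad R_t(\mathbf x)=\sqrt{2f^{(t)}(\mathbf x)}.$$
The triangle and Cauchy–Schwarz inequalities give
$$|R_t(\mathbf x)-R_t(\mathbf x')|\le\|\mathbf x-\mathbf x'\|_{\mathbf G^{(t)}},\qquad|\mathbf w^T\nabla f^{(t)}(\mathbf x)|\le\|\mathbf w\|_{\mathbf G^{(t)}}R_t(\mathbf x).\tag{1}$$

The algorithm uses proximal weights $c_k^{(t)}$ and the diagonal matrix $\mathbf D^{(t)}$ with entries $D_k^{(t)}=G_{kk}^{(t)}+c_k^{(t)}$. Our assumptions are:

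- **(A1)** The pairs $(\mathbf g_n^{(t)},v_n^{(t)})$ are i.i.d. with finite second moments, $\mathbb E[v\mathbf g]=\mathbf 0$, and $\boldsymbol\Sigma=\mathbb E[\mathbf g\mathbf g^T]\succ\mathbf 0$.
- **(A2)** $0\le c_k^{(t)}\le\bar c$ and $D_k^{(t)}>0$, and $c_k^{(t)}$ depends only on the data up to time $t$.
- **(A3)** $\mathbf x^\star$ has at most $s\ge1$ nonzero elements, $\Sigma_{kk}\le1$, and $\phi\mathbf I\preceq\boldsymbol\Sigma\preceq\Lambda\mathbf I$ with $\phi>0$. Moreover $v=\sigma\xi$ with $\sigma\ge0$, where $(\boldsymbol\Sigma^{-1/2}\mathbf g,\xi)$ has identity second-moment matrix and sub-Gaussian norm at most $\psi$.

For jointly Gaussian zero-mean data, $\psi$ is an absolute constant. The measurement power is $Y^2=\mathbb E[y^2]=\sigma^2+\|\mathbf x^\star\|_{\boldsymbol\Sigma}^2$.

## III. The Online Parallel Algorithm

Given the current estimate $\mathbf x^{(t)}$, we first choose the gain. Steps 1–3 are then exactly those of [3].

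**Step 0 (Regularization Gain):** For a constant $A>0$, let
$$\lambda_t=A\sqrt{\frac{\log 2K}{Nt}},\qquad m_t=\lfloor\lambda_t^{-2}\rfloor,\qquad\mu^{(t)}=\lambda_ta_t.$$
Let $H_t\mathbf x$ keep the $m_t$ elements of $\mathbf x$ of largest magnitude and set the others to zero. Ties are broken by index, and $H_t\mathbf x=\mathbf x$ if $m_t\ge K$. Put
$$h_t(\mathbf x)=\max\big\{R_t(\mathbf x),\ R_t(H_t\mathbf x),\ \lambda_t\|\mathbf x-H_t\mathbf x\|_1\big\}.$$
Starting from $a_0>0$, the scale $a_t$ follows one of two rules:
$$\text{fixed rule:}\quad a_t=a_0,\tag{2a}$$
$$\text{self-tuned rule:}\quad a_t=\max\Big\{\Big(1-\frac1{2\sqrt t}\Big)a_{t-1},\ h_t(\mathbf x^{(t)})\Big\}.\tag{2b}$$
Rule (2a) is the gain $\alpha/\sqrt t$ of [3]. In (2b), the three terms of $h_t$ respectively limit the number of large gradient entries, keep the scale above the noise level, and limit the mass of the small elements. The operator $H_t$ serves only to compute the gain and does not truncate the estimate.

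**Step 1 (Update Direction):** Omitting the index $t$, the best response and the direction are
$$\hat x_k=\mathcal S_\mu\big(D_kx_k-\nabla_kf(\mathbf x)\big)/D_k,\qquad\mathbf d=\hat{\mathbf x}-\mathbf x.\tag{3}$$

**Step 2 (Stepsize):** With $\Delta_k=-\nabla_kf(\mathbf x)d_k+\mu(|x_k|-|\hat x_k|)$ and $\Delta=\sum_k\Delta_k$, set
$$\gamma=\min\{1,\ \Delta/\|\mathbf d\|_{\mathbf G}^2\},\tag{4}$$
where $\gamma=1$ if the denominator vanishes.

**Step 3 (Dynamic Reset):** Set $\mathbf x^{(t+1)}=\mathbf x+\gamma\mathbf d$ if $L(\mathbf x+\gamma\mathbf d)\le L(\mathbf 0)$, and $\mathbf x^{(t+1)}=\mathbf 0$ otherwise.

> **Algorithm 1.** Initialize $\mathbf x^{(1)}=\mathbf 0$ and $a_0>0$. For $t=1,2,\ldots$, compute the gain by (2a) or (2b), the direction by (3), the stepsize by (4), and $\mathbf x^{(t+1)}$ by Step 3.

The following descent properties use standard arguments for proximal methods.

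**Proposition 1 (Descent).** *We have $\Delta_k\ge D_kd_k^2$ and $L(\mathbf x^{(t+1)})\le\min\{L(\mathbf 0),L(\mathbf x)\}$. If $\|\mathbf x-\mathbf x_{\rm lasso}\|_{\mathbf D}^2\le M\,\Gamma(\mathbf x)$ for some $M\ge1$, then*
$$\Gamma(\mathbf x^{(t+1)})\le\Big(1-\frac{\gamma}{4M}\Big)\Gamma(\mathbf x).$$

*Proof:* The point $\hat{\mathbf x}$ minimizes
$$q(\mathbf z)=\nabla f(\mathbf x)^T(\mathbf z-\mathbf x)+\tfrac12\|\mathbf z-\mathbf x\|_{\mathbf D}^2+\mu(\|\mathbf z\|_1-\|\mathbf x\|_1).$$
Hence $-\nabla_kf(\mathbf x)-D_kd_k$ is a subgradient of $\mu|\cdot|$ at $\hat x_k$, which gives $\Delta_k\ge D_kd_k^2$. Convexity of the norm and (4) yield
$$L(\mathbf x+\gamma\mathbf d)\le L(\mathbf x)-\gamma\Delta+\tfrac12\gamma^2\|\mathbf d\|_{\mathbf G}^2\le L(\mathbf x)-\tfrac12\gamma\Delta,$$
and Step 3 can only lower this value. Finally, for $\theta\in[0,1]$, convexity gives
$$-\Delta\le q(\hat{\mathbf x})\le q\big(\mathbf x+\theta(\mathbf x_{\rm lasso}-\mathbf x)\big)\le-\theta\Gamma(\mathbf x)+\tfrac12\theta^2M\Gamma(\mathbf x).$$
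Taking $\theta=1/M$ shows that $\Delta\ge\Gamma(\mathbf x)/(2M)$. ∎

We can now state the main result.

**Theorem 2 (Finite-Sample Convergence).** *Suppose (A1)–(A3) hold and $A\ge A_0$, where $A_0$ depends only on $\psi$. There is a constant $C$, depending only on $(\psi,\phi,\Lambda,\bar c,N,A)$, with the following property. Run Algorithm 1 with rule (2b) and any $a_0>0$, or with rule (2a) and $a_0\ge CY$. For $\delta\in(0,1/3]$, define*
$$r_t=A\,a_t\sqrt{\frac{s\log2K+\log(1/\delta)+\log\log3t}{Nt}}.$$
*Then, with probability at least $1-\delta$, simultaneously for all*
$$t\ge C\big(s\log2K+\log^2(1/\delta)\big),$$
*the minimizer of $L^{(t)}$ is unique, $\gamma^{(t)}\ge1/C$, and*
$$\|\mathbf x^{(t+1)}-\mathbf x^{(t)}_{\rm lasso}\|_2\le C\,\frac{\log(t/\delta)}{\sqrt t}\,r_t,\tag{5}$$
$$\|\mathbf x^{(t+1)}-\mathbf x^\star\|_2\le5r_t/\phi.\tag{6}$$
*Under rule (2b) we also have, for the same $t$,*
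$$\tfrac34\sigma\le a_t\le2\sigma+(a_0+Y)e^{-\sqrt t/5}.\tag{7}$$

*Proof:* See the Appendix. ∎

We add three comments.

i) *Rate.* Under (2b) with $\sigma>0$, we have $a_t\le3\sigma$ once also $t\ge25\log^2((a_0+Y)/\sigma)$. The squared error is then of order
$$\frac{\sigma^2\,(s\log 2K+\log(1/\delta)+\log\log 3t)}{\phi^2Nt}.$$
For Gaussian data the minimax order is $\sigma^2s\log(K/s)/(Nt)$ [16]. The two agree when $s\le K^{1-\eta}$ for a fixed $\eta>0$ and $s\log K$ is the dominant term. If $\sigma=0$, the error is $O(e^{-\sqrt t/5})$.

ii) *Comparison with earlier bounds.* The sample covariance can have an eigenvalue of order $K/t$, so the descent estimate in [3] supports only stepsizes of order $t/K$. Theorem 2 shows that (4) in fact returns stepsizes bounded below independently of $K$. Compared with [8], the theorem removes the sparsity level and the stepsize from the inputs, controls the whole trajectory, and adds (5). The order in (6) could also be reached by running a batch solver on data frozen at dyadic times, but that scheme ignores a constant fraction of the samples and would not give (5).

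iii) *Strong consistency.* The algorithm does not use $\delta$. Letting $\delta\to0$ shows that, almost surely, the estimation error is $O(\sqrt{\log\log t/t})$ and the tracking error is $O(\log t\sqrt{\log\log t}/t)$.

## IV. Implementation and Extensions

### A. Complexity and signaling

Rule (2b) requires a partial sort and two residuals, which follow from $\mathbf G^{(t)}$, $\mathbf b^{(t)}$ and the running mean of $y^2$. The cost per instance thus remains $O(NK^2)$. In the distributed implementation of [3], each sensor exchanges two more scalars, namely its shares of the two squared residuals.

### B. Fixed dimension and heavy tails

Assumption (A3) is stronger than the moment assumption of [3]. For fixed $K$, neither is needed for consistency, nor is monotonicity of the gain.

**Proposition 3.** *Under (A1)–(A2), Steps 1–3 with any positive gains $\mu^{(t)}\to0$ give $\mathbf x^{(t)}\to\mathbf x^\star$ almost surely. If all moments of $(\mathbf g,v)$ are finite and $\mu^{(t)}=\alpha t^{-\vartheta}$ with $\alpha,\vartheta>0$, then $\|\mathbf x^{(t+1)}-\mathbf x_{\rm lasso}^{(t)}\|_2=O(t^{-1+\eta})$ almost surely for every $\eta>0$.*

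*Proof:* Almost surely $\mathbf G^{(t)}\to\boldsymbol\Sigma$ and $\mathbf b^{(t)}\to\boldsymbol\Sigma\mathbf x^\star$. Hence $L^{(t)}$ is eventually uniformly strongly convex, $\mathbf D^{(t)}$ is bounded, and $\mathbf x^{(t)}_{\rm lasso}\to\mathbf x^\star$. By Step 3 the iterates are bounded. Since $\|\mathbf d\|_{\mathbf G}^2\le K\|\mathbf d\|_{\mathbf D}^2\le K\Delta$, we have $\gamma\ge1/K$. Proposition 1 thus eventually contracts the gap by a fixed factor $1-\rho<1$.

On bounded sets, $L^{(t+1)}-L^{(t)}$ has Lipschitz constant $O(\pi_t)$, where
$$\pi_t=\|\mathbf G^{(t+1)}-\mathbf G^{(t)}\|+\|\mathbf b^{(t+1)}-\mathbf b^{(t)}\|_2+|\mu^{(t+1)}-\mu^{(t)}|\to0.$$
Strong convexity gives $\Gamma_{t+1}\le\Gamma_t+O(\pi_t)\sqrt{\Gamma_{t+1}}$ at $\mathbf x^{(t+1)}$. Therefore
$$\sqrt{\Gamma_{t+1}(\mathbf x^{(t+1)})}\le\sqrt{(1-\rho)\Gamma_t(\mathbf x^{(t)})}+O(\pi_t),$$
and the gap tends to zero. If all moments are finite, the Borel–Cantelli lemma gives $\pi_t=O(t^{-1+\eta})$, which proves the rate. ∎

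The upper bound on $c_k^{(t)}$ is not listed in [3], but some such bound is necessary, since rapidly growing weights freeze the iterates.

### C. Gains fixed in advance

Under (2a), the bound (6) scales with the signal strength rather than the noise level. No other predetermined sequence removes the dependence on the signal strength.

**Proposition 4.** *Let $\mathbf g$ have independent symmetric $\pm1$ entries, let $c_k^{(t)}$ be independent of $k$, and let the gains be deterministic. Then Steps 1–3 started at $\mathbf 0$ satisfy, for $Nt\le K$,*
$$\mathbb E\|\mathbf x^{(t+1)}-\mathbf x^\star\|_2\ge\Big(1-\frac{Nt}K\Big)\|\mathbf x^\star\|_2-\sqrt K\sum_{\tau\le t}\mu^{(\tau)}.$$

*Proof:* Here $\mathbf D=D\mathbf I$ with $D\ge1$, so $\mathbf d=-(\nabla f+\mu\mathbf e)/D$ with $\|\mathbf e\|_\infty\le1$. Let $\mathbf P$ project onto the orthogonal complement of the first $Nt$ regressors. It annihilates all gradients up to time $t$, so $\|\mathbf P\mathbf x^{(t+1)}\|_2\le\sqrt K\sum_{\tau\le t}\mu^{(\tau)}$, whether or not resets occur.

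Invariance under sign changes and permutations makes $\mathbb E\mathbf P$ a multiple of $\mathbf I$, and $\operatorname{tr}\mathbf P\ge K-Nt$. Since $\|\mathbf P\mathbf x^\star\|_2\|\mathbf x^\star\|_2\ge(\mathbf x^\star)^T\mathbf P\mathbf x^\star$, we get $\mathbb E\|\mathbf P\mathbf x^\star\|_2\ge(1-Nt/K)\|\mathbf x^\star\|_2$. The triangle inequality concludes the proof. ∎

Thus, for every predetermined gain, a sufficiently strong 1-sparse signal needs order $K$ measurements to reach a small relative error. Rule (2b) needs order $\log K$.

## V. Concluding Remarks

We have shown that the online parallel algorithm works with the same order of sample size as the batch LASSO and follows the exact LASSO solution to within a vanishing fraction of the statistical error bound. With the self-tuned gain it attains the minimax order without knowledge of the sparsity or the noise level. The constants $A_0$ and $C$ have not been optimized. Unlike [8], our high-dimensional result requires sub-Gaussian noise, and time-varying signals are not covered.

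## Appendix: Proof of Theorem 2

Write
$$\ell=\log2K,\qquad\beta_t=\log(t/\delta),\qquad\nu_t=\log(1/\delta)+\log\log3t,$$
$$s_t=s+\nu_t/\ell,\qquad\varepsilon_t=\lambda_t\sqrt{s_t},\qquad\zeta_t=\beta_t/\sqrt t.$$
Then $\beta_t,\nu_t\ge1$ and $r_t=\varepsilon_ta_t=\mu^{(t)}\sqrt{s_t}$. Let $t_0=\lceil C_0(s\ell+\log^2(1/\delta))\rceil$.

Below, $C_*$ denotes absolute constants, and $C$ denotes constants that depend on $(\psi,\phi,\Lambda,\bar c,N,A)$ but not on $C_0$. Choosing $C_0$ large makes $\varepsilon_t$ and $\zeta_t$ smaller than any prescribed positive constant for all $t\ge t_0/2$. We use this repeatedly; in particular, $m_t\ge s$. The norms $\|\cdot\|_2$ and $\|\cdot\|_{\boldsymbol\Sigma}$ are equivalent up to factors $C$.

Part 1 constructs an event of probability at least $1-\delta$, and the rest of the proof is deterministic on that event. Part 2 studies the LASSO solution, Part 3 bounds the stepsize, Part 4 proves (5) and (6), and Part 5 proves (7).

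**Part 1) Concentration.** Let $\mathbf z^{(t)}=-\nabla f^{(t)}(\mathbf x^\star)$, which is the sample average of $v\mathbf g$. We claim that with probability at least $1-\delta$ the following hold. For all $t\ge t_0$, all $\mathbf w$, and all $m_t$-sparse $\mathbf x$,
$$\big|\|\mathbf w\|_{\mathbf G^{(t)}}-\|\mathbf w\|_{\boldsymbol\Sigma}\big|\le\tfrac14\max\{\|\mathbf w\|_{\boldsymbol\Sigma},\lambda_t\|\mathbf w\|_1\},\tag{8}$$
$$\tfrac34\sqrt{\sigma^2+\|\mathbf x-\mathbf x^\star\|_{\boldsymbol\Sigma}^2}\le R_t(\mathbf x)\le\tfrac54\sqrt{\sigma^2+\|\mathbf x-\mathbf x^\star\|_{\boldsymbol\Sigma}^2},\tag{9}$$
$$|\mathbf w^T\mathbf z^{(t)}|\le\tfrac1{16}\lambda_t\sigma\max\{\|\mathbf w\|_1,\sqrt{s_t}\|\mathbf w\|_{\boldsymbol\Sigma}\}.\tag{10}$$
For all $t\ge1$, all $n$, and $\mathbf x\in\{\mathbf x^{(t)},H_t\mathbf x^{(t)},\mathbf x^{(t-1)}_{\rm lasso}\}$ (with $\mathbf x^{(0)}_{\rm lasso}=\mathbf 0$),
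$$\|\mathbf g_n^{(t)}\|_\infty\le C\sqrt{\ell\beta_t},\qquad|y_n^{(t)}-(\mathbf g_n^{(t)})^T\mathbf x|\le C\sqrt{\beta_t}\,(\sigma+\|\mathbf x-\mathbf x^\star\|_{\boldsymbol\Sigma}).\tag{11}$$

We use two published results. The first is [17, Th. 1.4]. Let $\mathbf q_1,\ldots,\mathbf q_n$ be independent isotropic vectors with sub-Gaussian norm at most $\psi$. Let $\mathcal W\ni\mathbf 0$ be bounded, with Gaussian width $\operatorname{gw}(\mathcal W)$ and radius $\operatorname{rad}(\mathcal W)=\sup_{\mathcal W}\|\boldsymbol\theta\|_2$. Then, with probability at least $1-e^{-\omega}$,
$$\sup_{\boldsymbol\theta\in\mathcal W}\Big|\Big(\sum_i(\mathbf q_i^T\boldsymbol\theta)^2\Big)^{1/2}-\sqrt n\|\boldsymbol\theta\|_2\Big|\le C_*\psi^2\big(\operatorname{gw}(\mathcal W)+\sqrt\omega\operatorname{rad}(\mathcal W)\big).\tag{12}$$
The second is Etemadi's inequality [18]: partial sums $\mathbf Z_i$ of independent vectors in a normed space satisfy
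$$\Pr\Big[\max_{i\le n}\|\mathbf Z_i\|>4x\Big]\le4\max_{i\le n}\Pr[\|\mathbf Z_i\|>x].$$

We apply (12) with $\mathbf q=(\boldsymbol\Sigma^{-1/2}\mathbf g,\xi)$ and $\boldsymbol\theta=(\boldsymbol\Sigma^{1/2}\mathbf w,\theta_0)$, so that $\mathbf q^T\boldsymbol\theta=\mathbf g^T\mathbf w+\theta_0\xi$. Let $\mathcal W(M)$ be the set defined by $\|\mathbf w\|_{\boldsymbol\Sigma}\le1$, $\|\mathbf w\|_1\le M$ and $|\theta_0|\le1$. Its radius is at most $\sqrt2$. Since $\Sigma_{kk}\le1$, its width is at most $M\sqrt{2\ell}+1$.

For (8), take $\mathcal W(1/\lambda_t)$, $n=Nt$ and $\omega=2\beta_t+2$. After division by $\sqrt{Nt}$, the right side of (12) is at most $C_*\psi^2(1/A+\sqrt{\beta_t/t})$. This is at most $1/4$ when $A_0$ is a large multiple of $\psi^2$ and $C_0$ is large. Homogeneity gives (8).

For (9), take all $\boldsymbol\theta$ in the unit ball for which $\mathbf w$ is $2m_t$-sparse. This set is a union of at most $K^{2m_t}$ unit balls of dimension at most $2m_t+1$. By Gaussian concentration, its width is at most $C_*\sqrt{m_t\ell}\le C_*\sqrt{Nt}/A$. The same computation applies, with $\mathbf w=\mathbf x^\star-\mathbf x$ and $\theta_0=\sigma$. Summed over $t$, the failure probabilities of (8) and (9) are each at most $\delta/4$.

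For (10), consider a block $2^j\le t<2^{j+1}$ with $2^{j+1}>t_0$. Put $M=\sqrt{s_{2^j}}$ and $\omega=2\nu_{2^j}+4$. The right side of (12) for $\mathcal W(M)$ is then at most $e_j=C_*\psi^2M\sqrt\ell$, and $e_j\le\sqrt{N2^j}$ for large $C_0$. Enumerate the measurements in order, and set
$$\mathbf Z_n=\sum_{i\le n}\xi_i\mathbf g_i,\qquad\|\mathbf Z\|_{(j)}=\sup\{\mathbf w^T\mathbf Z:\|\mathbf w\|_{\boldsymbol\Sigma}\le1,\ \|\mathbf w\|_1\le M\}.$$
We have $4\xi\mathbf g^T\mathbf w=(\mathbf g^T\mathbf w+\xi)^2-(\mathbf g^T\mathbf w-\xi)^2$. Hence, for each $n\le N2^{j+1}$, (12) gives
$$\|\mathbf Z_n\|_{(j)}\le e_j(\sqrt{2n}+e_j)\le3e_j\sqrt{N2^j}$$
with probability at least $1-e^{-\omega}$. By Etemadi's inequality, four times this bound holds for all these $n$ at once, except with probability $4e^{-4}\delta^2/\log^2(3\cdot2^j)$. These probabilities sum to at most $\delta/4$. Since $\mathbf z^{(t)}=\sigma\mathbf Z_{Nt}/(Nt)$, homogeneity yields
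$$|\mathbf w^T\mathbf z^{(t)}|\le C_*\psi^2\sigma\sqrt{\ell/(Nt)}\,\max\{\|\mathbf w\|_1,M\|\mathbf w\|_{\boldsymbol\Sigma}\}.$$
As $M\le\sqrt{s_t}$, this implies (10) for large $A_0$.

Finally, the three vectors in (11) depend only on the data before time $t$. Conditional sub-Gaussian tail bounds and a union bound give (11), except with probability $\delta/4$.

**Part 2) The LASSO solution.** We first check that both rules satisfy, for $t>t_0$,
$$h_t(\mathbf x^{(t)})\le a_t,\qquad(1-\zeta_t)a_t\le a_{t+1}\le\max\{a_t,h_{t+1}(\mathbf x^{(t+1)})\}.\tag{13}$$
This is immediate for (2b). For (2a), only the first inequality needs proof. Let $t\ge t_0$, $\mathbf x=\mathbf x^{(t+1)}$ and $a_0\ge Y$. Step 3 and (9) give
$$R_t(\mathbf x)^2+2a_0\lambda_t\|\mathbf x\|_1\le R_t(\mathbf 0)^2\le\tfrac{25}{16}Y^2.$$
Thus $\lambda_t\|\mathbf x\|_1\le Y$ and $\|\mathbf x\|_{\mathbf G^{(t)}}\le R_t(\mathbf x)+R_t(\mathbf 0)\le3Y$. By (8), $\|\mathbf x\|_2\le CY$. Truncation does not increase the $\ell_1$- or $\ell_2$-norm, so (1), (8) and (9) at time $t+1$ give $h_{t+1}(\mathbf x)\le CY$. This is at most $a_0$ by hypothesis.

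Now fix $t>t_0$ and omit it from the notation. Write $\mathbf x=\mathbf x^{(t)}$ and $\mathbf u=\mathbf x^{(t)}_{\rm lasso}$. Since $R(H\mathbf x)\le a$, (9) gives
$$\sigma\le\tfrac43a,\qquad\|H\mathbf x-\mathbf x^\star\|_{\boldsymbol\Sigma}\le\tfrac43a.\tag{14}$$
By (10), every $\mathbf w$ then satisfies
$$|\mathbf w^T\mathbf z|\le\tfrac18\mu\big(\|\mathbf w\|_1+\sqrt{s_t}\|\mathbf w\|_{\boldsymbol\Sigma}\big).\tag{15}$$

*Error.* We use the standard LASSO argument [1]. Let $\mathbf w=\mathbf u-\mathbf x^\star$, so that $\nabla f(\mathbf u)=\mathbf G\mathbf w-\mathbf z$. Optimality of $\mathbf u$ gives
$$\mathbf w^T\nabla f(\mathbf u)\le\mu(\|\mathbf x^\star\|_1-\|\mathbf u\|_1)\le\mu\big(2\sqrt s\|\mathbf w\|_2-\|\mathbf w\|_1\big).$$
With (15) and $\phi\le1$, this becomes
$$\|\mathbf w\|_{\mathbf G}^2+\tfrac78\mu\|\mathbf w\|_1\le\tfrac{17}8\mu\sqrt{s_t/\phi}\,\|\mathbf w\|_{\boldsymbol\Sigma}.$$
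Hence $\lambda\|\mathbf w\|_1\le C\varepsilon\|\mathbf w\|_{\boldsymbol\Sigma}\le\|\mathbf w\|_{\boldsymbol\Sigma}$. By (8), $\|\mathbf w\|_{\mathbf G}$ lies between $\frac34\|\mathbf w\|_{\boldsymbol\Sigma}$ and $\frac54\|\mathbf w\|_{\boldsymbol\Sigma}$. Therefore $\|\mathbf w\|_{\boldsymbol\Sigma}\le4\mu\sqrt{s_t/\phi}$, and
$$\|\mathbf u-\mathbf x^\star\|_2\le4r_t/\phi,\qquad\|\mathbf u-\mathbf x^\star\|_{\mathbf G}+\lambda\|\mathbf u-\mathbf x^\star\|_1\le C\varepsilon a.\tag{16}$$

*Sparsity.* If $\mathbf e$ has $i$ entries equal to $\pm1$ and is zero elsewhere, (8) gives
$$\|\mathbf e\|_{\mathbf G}\le\tfrac54\sqrt{\Lambda i}+\tfrac14\lambda i.\tag{17}$$
Let $\mathcal A=\{k:|\nabla_kf(\mathbf u)|>\mu/4\}$ and $i=|\mathcal A|$, and let $\mathbf e$ carry the signs of $\nabla f(\mathbf u)$ on $\mathcal A$. By (15)–(17),
$$\tfrac14\mu i\le\|\mathbf e\|_{\mathbf G}\|\mathbf u-\mathbf x^\star\|_{\mathbf G}+|\mathbf e^T\mathbf z|\le\big(\tfrac18+C\varepsilon\big)\mu i+C\mu\sqrt{s_ti}.$$
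Thus $|\mathcal A|\le Cs_t$, and in particular $|\mathcal A|\le m$. Since $|\nabla_kf(\mathbf u)|=\mu$ whenever $u_k\ne0$, the vector $\mathbf u$ is supported in $\mathcal A$.

*Growth.* For any $\mathbf x'$, put $\mathbf w=\mathbf x'-\mathbf u$ and $p(\mathbf x')=\sqrt{\Gamma(\mathbf x')}/a$. The optimality conditions for $\mathbf u$ give
$$\Gamma(\mathbf x')=\tfrac12\|\mathbf w\|_{\mathbf G}^2+\sum_k\big(\mu|x'_k|+\nabla_kf(\mathbf u)x'_k\big)\ge\tfrac12\|\mathbf w\|_{\mathbf G}^2+\tfrac34\mu\|\mathbf w_{\mathcal A^c}\|_1.\tag{18}$$
Consequently $\lambda\|\mathbf w\|_1\le\frac43a\,p(\mathbf x')^2+C\varepsilon\|\mathbf w\|_{\boldsymbol\Sigma}$. Inserting this in (8) yields $\|\mathbf w\|_{\boldsymbol\Sigma}\le Ca(p(\mathbf x')+p(\mathbf x')^2)$, which also proves uniqueness. Whenever $p(\mathbf x')\le C$, we obtain
$$\|\mathbf x'-\mathbf u\|_2\le Ca\,p(\mathbf x'),\qquad\lambda\|\mathbf x'-\mathbf u\|_1\le a\big(\tfrac43p(\mathbf x')^2+C\varepsilon\,p(\mathbf x')\big).\tag{19}$$

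This applies to the current iterate. Indeed, by (13), (14) and $m\lambda^2\le1$,
$$\lambda\|\mathbf x-\mathbf x^\star\|_1\le a+\lambda\sqrt{2m}\,\|H\mathbf x-\mathbf x^\star\|_2\le Ca.$$
With (16), we get $\Gamma(\mathbf x)\le\frac12R(\mathbf x)^2+\mu\|\mathbf x-\mathbf u\|_1\le Ca^2$. Hence $p_t:=p(\mathbf x)\le C$.

**Part 3) The stepsize.** Applying (8) to the coordinate vectors, with $\lambda\le\sqrt\phi$, gives $\phi/2\le D_k\le2+\bar c$. In particular $\|\mathbf d\|_2^2\le C\Delta$ by Proposition 1.

Let $\mathcal B=\{k:|\nabla_kf(\mathbf x)|>\mu/2\}$, and let $\mathbf e$ carry the signs of $\nabla f(\mathbf x)$ on $\mathcal B$. By (1), (17) and $R(\mathbf x)\le a$,
$$\tfrac12\lambda a|\mathcal B|\le\mathbf e^T\nabla f(\mathbf x)\le a\big(\tfrac54\sqrt{\Lambda|\mathcal B|}+\tfrac14\lambda|\mathcal B|\big).$$
Hence $\lambda^2|\mathcal B|\le25\Lambda$, and $\lambda^2\|\mathbf d_{\mathcal B}\|_1^2\le25\Lambda\|\mathbf d\|_2^2\le C\Delta$.

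Next let $k\notin\mathcal B$, and assume by symmetry that $x_k\ge0$. Then (3) reads
$$\hat x_k=\big[x_k-(\mu+\nabla_kf(\mathbf x))/D_k\big]^+,\qquad\mu+\nabla_kf(\mathbf x)\in[\mu/2,3\mu/2].$$
It follows that $\Delta_k\ge\mu|d_k|/2$ and $|d_k|\le\min\{|x_k|,3\mu/\phi\}$. Summing over $k\notin\mathcal B$ gives two bounds:
$$\|\mathbf d_{\mathcal B^c}\|_1\le2\Delta/\mu,\qquad\|\mathbf d_{\mathcal B^c}\|_1\le3m\mu/\phi+\|\mathbf x-H\mathbf x\|_1\le C\mu/\lambda^2.$$
Their product shows that $\lambda^2\|\mathbf d_{\mathcal B^c}\|_1^2\le C\Delta$. By (8),
$$\|\mathbf d\|_{\mathbf G}^2\le C\big(\|\mathbf d\|_2^2+\lambda^2\|\mathbf d\|_1^2\big)\le C\Delta,$$
so $\gamma\ge1/C$.

By (19), Proposition 1 applies with $M=C$. Write $\mathbf x^+=\mathbf x^{(t+1)}$ and $p_+=p(\mathbf x^+)$. There is a constant $\rho\in(0,1)$ with $1/\rho\le C$ such that
$$p_+^2\le(1-\rho)p_t^2.\tag{20}$$

**Part 4) Tracking.** Quantities without a time index still refer to time $t$.

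*Change of the scale.* The vector $\mathbf u$ is $m_{t+1}$-sparse, and $H_{t+1}\mathbf x^+$ is a best $m_{t+1}$-sparse approximation of $\mathbf x^+$ in both $\ell_1$ and $\ell_2$. Hence (19) and (8) give, for $\mathbf x'\in\{\mathbf x^+,H_{t+1}\mathbf x^+\}$,
$$\|\mathbf x'-\mathbf u\|_2+\lambda\|\mathbf x'-\mathbf u\|_1+\|\mathbf x'-\mathbf u\|_{\mathbf G}\le Cap_t.$$
By (11), (14) and (16), the residuals of $\mathbf x^+$, $H_{t+1}\mathbf x^+$ and $\mathbf u$ on the new measurements are at most $Ca\sqrt\beta$ in magnitude. Thus $R_{t+1}(\mathbf x')\le R(\mathbf x')+Ca\zeta$, and (1) yields
$$h_{t+1}(\mathbf x^+)\le R(\mathbf u)+Ca(p_t+\zeta).\tag{21}$$
Also $R(\mathbf u)\le R(\mathbf x)+\|\mathbf x-\mathbf u\|_{\mathbf G}\le a(1+\sqrt2p_t)$ by (18). Put $J=\max\{1,a_{t+1}/a\}$. From (13) and (21),
$$J-1\le C(p_t+\zeta),\qquad a_{t+1}\ge(1-\zeta)Ja.\tag{22}$$
In particular $J\le C$.

*Change of the objective.* We have $L^{(t+1)}=\frac t{t+1}L+Q$, where
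$$Q=\frac{l^{(t+1)}}{t+1}+\chi\|\cdot\|_1,\qquad\chi=\mu^{(t+1)}-\frac t{t+1}\mu.$$
Since $\mu^{(t+1)}=\mu\,(a_{t+1}/a)\sqrt{t/(t+1)}$, (22) gives $|\chi|\le(J-1+C\zeta)\mu$. For $\mathbf x'\in\{\mathbf x^+,\mathbf u\}$, (11) gives
$$\|\nabla l^{(t+1)}(\mathbf x')\|_\infty/t\le Ca\beta\sqrt\ell/t\le C\zeta\mu.$$
By convexity of $l^{(t+1)}$, these two points satisfy, for every $\mathbf x''$,
$$Q(\mathbf x')-Q(\mathbf x'')\le\pi\mu\|\mathbf x'-\mathbf x''\|_1,\qquad\pi:=J-1+C\zeta.\tag{23}$$

We apply (23) twice. With $(\mathbf x',\mathbf x'')=(\mathbf x^+,\mathbf u)$ and (19), it gives
$$L^{(t+1)}(\mathbf x^+)-L^{(t+1)}(\mathbf u)\le a^2\big[(1+\tfrac43\pi)p_+^2+C\varepsilon\pi p_+\big].\tag{24}$$
Now let $\mathbf u'=\mathbf x^{(t+1)}_{\rm lasso}$. Since $\mathbf u$ minimizes $L$, the choice $(\mathbf x',\mathbf x'')=(\mathbf u,\mathbf u')$ gives $\Gamma_{t+1}(\mathbf u)\le\pi\mu\|\mathbf u-\mathbf u'\|_1$. By Part 2 at times $t$ and $t+1$, the difference $\mathbf u-\mathbf u'$ has at most $Cs_t$ nonzero elements. So (18) and (8) at time $t+1$ give $\Gamma_{t+1}(\mathbf u)\ge\|\mathbf u-\mathbf u'\|_1^2/(Cs_t)$. Together,
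$$\Gamma_{t+1}(\mathbf u)\le C\pi^2\mu^2s_t=C\pi^2\varepsilon^2a^2.\tag{25}$$

*The recursion.* Add (24) and (25). We have $1+\frac43\pi\le(1+C\zeta)J^2$ and $\pi\le C(p_t+\zeta)$, so (20) gives
$$\Gamma_{t+1}(\mathbf x^+)\le a^2\big[(1+C\zeta)J^2(1-\rho)p_t^2+C\varepsilon p_t^2+C\varepsilon\zeta p_t+C\varepsilon^2\zeta^2\big].$$
Divide by $a_{t+1}^2\ge(1-\zeta)^2J^2a^2$. The factor $J^2$ cancels, which is why upward jumps of the gain do no harm. By Young's inequality and the smallness of $\varepsilon$ and $\zeta$,
$$p_{t+1}^2\le(1-\rho/2)p_t^2+C\varepsilon_t^2\zeta_t^2.$$

Let $t\ge t_1:=2t_0+2$, and iterate from time $\lceil t/2\rceil$, at which $p\le C$. On this range $\varepsilon_\tau\zeta_\tau\le2\varepsilon_t\zeta_t$, and moreover $\varepsilon_t\zeta_t\ge1/(Ct)$. Therefore
$$p_t^2\le C(1-\rho/2)^{(t-1)/2}+C\varepsilon_t^2\zeta_t^2\le C\varepsilon_t^2\zeta_t^2.\tag{26}$$
Now (19) and (20) give $\|\mathbf x^{(t+1)}-\mathbf u\|_2\le C\zeta_tr_t$, which is (5). Adding (16) and using $C\zeta_t\le1\le1/\phi$ gives (6).

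**Part 5) The self-tuned scale.** The lower bound in (7) is (14). For $t\ge t_1$, (1), (9) and (16) give $R(\mathbf u)\le\frac54\sigma+C\varepsilon a$. By (21) and (26), $h_{t+1}(\mathbf x^{(t+1)})\le\frac54\sigma+\frac14a_t$. Rule (2b) then implies
$$[a_{t+1}-2\sigma]^+\le\Big(1-\frac1{2\sqrt{t+1}}\Big)[a_t-2\sigma]^+,\qquad t\ge t_1.\tag{27}$$

It remains to bound the scale crudely at earlier times. Put $Y_\tau=R_\tau(\mathbf 0)$. Under (2b), $R_\tau(\mathbf x^{(\tau)})\le a_\tau$ for every $\tau\ge1$. Proposition 1 therefore gives
$$\|\mathbf x^{(\tau+1)}\|_1\le\min\Big\{\frac{Y_\tau^2}{2\lambda_\tau a_\tau},\ \|\mathbf x^{(\tau)}\|_1+\frac{a_\tau}{2\lambda_\tau}\Big\}\le\|\mathbf x^{(\tau)}\|_1+\frac{Y_\tau}{2\lambda_\tau}.$$
The ratio $Y_\tau/\lambda_\tau$ is nondecreasing, because $\tau Y_\tau^2$ is. Fix $t\ge2t_1$; by (9), $Y_t\le2Y$. For all $\tau\le t$ we thus have $\|\mathbf x^{(\tau)}\|_1\le tY/\lambda_t$ and $Y_\tau\le2\sqrt t\,Y$. By (11) and $\beta_t\le t$,
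$$h_\tau(\mathbf x^{(\tau)})\le Y_\tau+\big(C\sqrt{\ell\beta_t}+\lambda_\tau\big)\|\mathbf x^{(\tau)}\|_1\le Ct^2Y.$$
Hence $a_\tau\le a_0+Ct^2Y$ for all $\tau\le t$. Iterating (27) from $\lceil t/2\rceil$ to $t$ gives
$$[a_t-2\sigma]^+\le(a_0+Ct^2Y)\exp\Big(-\frac{t-1}{4\sqrt t}\Big)\le(a_0+Y)e^{-\sqrt t/5}$$
for large $C_0$. This proves (7). All assertions of the theorem hold for $t\ge2t_1$. ∎

## References

[1] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, 2009.

[2] D. Angelosante, J. A. Bazerque, and G. B. Giannakis, "Online adaptive estimation of sparse signals: Where RLS meets the $\ell_1$-norm," *IEEE Trans. Signal Process.*, 2010.

[3] Y. Yang, M. Zhang, M. Pesavento, and D. P. Palomar, "An online parallel and distributed algorithm for recursive estimation of sparse signals," arXiv:1503.03773.

[4] Y. Yang and M. Pesavento, "A unified successive pseudo-convex approximation framework," arXiv:1506.04972.

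[5] S. Yang, Y. Yan, X. Zhu, and Q. Sun, "Online linearized LASSO," arXiv:2211.06039.

[6] J. Steinhardt, S. Wager, and P. Liang, "The statistics of streaming sparse regression," arXiv:1412.4182.

[7] Y. Shen, Y. Zhang, and W.-X. Zhou, "SGD with dependent data: Optimal estimation, regret, and inference," arXiv:2601.01371.

[8] S. Yang and Q. Sun, "Online generalized sparse regression: How does overparametrization help?" arXiv:2608.17466.

[9] A. Agarwal, S. Negahban, and M. J. Wainwright, "Fast global convergence of gradient methods for high-dimensional statistical recovery," *Ann. Statist.*, 2012.

[10] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," arXiv:1203.3002.

[11] A. Belloni, V. Chernozhukov, and L. Wang, "Square-root Lasso: Pivotal recovery of sparse signals via conic programming," arXiv:1009.5689.

[12] T. Sun and C.-H. Zhang, "Scaled sparse linear regression," arXiv:1104.4595.

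[13] M. Ndaoud, "Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach," arXiv:2008.12236.

[14] D. Zachariah and P. Stoica, "Online hyperparameter-free sparse estimation method," arXiv:1505.01461.

[15] P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Slope meets Lasso: Improved oracle bounds and optimality," *Ann. Statist.*, 2018.

[16] G. Raskutti, M. J. Wainwright, and B. Yu, "Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls," *IEEE Trans. Inf. Theory*, 2011.

[17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897.

[18] N. Etemadi, "On some classical results in probability theory," *Sankhyā Ser. A*, 1985.
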